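\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,round]{natbib}
\newtagform{br}{[}{]}\usetagform{br}

\newcommand{\ie}{\textit{i.e.}\ }
\newcommand{\eg}{\textit{e.g.}\ }
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Only Convex and Concave $C^2$ Hamiltonians Have\\ Finite Min-Max-Expectation Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit formulas are what make Hamilton-Jacobi (HJ) equations useful in optimization. For a convex Hamiltonian, the Hopf-Lax formula gives the solution as one minimum, and the HJ-Prox algorithm rests on replacing such a minimum by an expectation. We determine how far this approach extends. Let the Hamiltonian be a $C^2$ function of the gradient, in any dimension. We consider finite nests of expectations, minima and maxima over compact finite-dimensional sets, and monotone Lipschitz nonlinearities. We prove such formulas represent the viscosity solution for all bounded Lipschitz data if and only if the Hamiltonian is convex or concave. The dichotomy is quantitative. Monotone sampling schemes of bounded depth reach accuracy $\varepsilon$ at cost polynomial in $1/\varepsilon$ in the convex and concave cases. In every other case they cost at least $\exp(\varepsilon^{-c})$, with $c>0$ depending on the depth. The obstruction is present even in one dimension, where a single inflection point lets the equation evaluate AND/OR trees of any depth.
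\end{abstract}

\begin{quote}
\textbf{Significance Statement.} A counterpart of the Hopf-Lax formula for nonconvex Hamiltonians has been sought for decades. For $C^2$ Hamiltonians that are neither convex nor concave, and general Lipschitz data, we show none can be assembled from finitely many finite-dimensional optimizations, expectations, and monotone Lipschitz maps.
\end{quote}

\noindent
Most partial differential equations must be solved by marching forward in time. Hamilton-Jacobi (HJ) equations with convex Hamiltonians are an exception, since the Hopf-Lax formula \cite{lax,hopf,bardievans} passes from the initial data to the solution in one minimization. This shortcut underlies grid-free solvers \cite{darbonosher} and identifies Moreau envelopes with solutions of an HJ equation. Osher, Heaton, and Wu Fung \cite{ohw} combined it with the Cole-Hopf transformation to obtain HJ-Prox, which estimates proximal operators from one batch of function values. Minimax problems and differential games lead to Hamiltonians that are neither convex nor concave. One may hope to treat these by nesting a few more minima, maxima, and expectations. We ask \textit{which Hamiltonians admit any formula of this kind}.

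We answer this for all $C^2$ Hamiltonians that depend only on the gradient, with general bounded Lipschitz data: the convex and concave ones do, and no others. The formulas we exclude may have any finite number of layers. They may optimize over compact sets of any finite dimension and average over any probability space (\eg Wiener space). Their ingredients must be monotone and Lipschitz, but may be tailored to the Hamiltonian in any way. We also exclude efficient \textit{approximate} formulas of bounded depth, including randomized ones. The proof builds initial data from which the equation evaluates a Boolean tree, and then applies known lower bounds for shallow circuits. No unproven complexity hypothesis is used.

\section*{Hopf-Lax and Cole-Hopf Formulas}

Fix $n\geq 1$ and $H\in C^2(\bbR^n)$. For Lipschitz $f\colon\bbR^n\to\bbR$, let $u(x,t)=S_tf(x)$ be the viscosity solution of
\begin{equation}
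\left\lbrace\begin{array}{rll}
u_t+H(\nabla u)\hspace*{-7pt}&=0 & \mbox{in } \bbR^n\times(0,\infty)\\
u\hspace*{-7pt}&=f & \mbox{on } \bbR^n\times\{t=0\}.
\end{array}\right.
\label{eq: HJ}
\end{equation}
By translation and scaling, it is enough to study the number $S_1f(0)$. For $K>0$, we let $f$ range over
\begin{equation}
\sF_K\triangleq\{f\colon\bbR^n\to[-K,K] \ :\ f \mbox{ is $K$-Lipschitz}\}.
\end{equation}
If $H$ is convex, the Hopf-Lax formula on $\sF_K$ can be written as
\begin{equation}
S_1f(0)=\min_{\|p\|\leq K}\ f\big(-\nabla H(p)\big)+p\cdot\nabla H(p)-H(p).
\label{eq: hopf-lax}
\end{equation}
If $H$ is concave, the minimum becomes a maximum. Let $u^\delta$ solve the viscous equation, in which the zero in [\ref{eq: HJ}] is replaced by $\frac{\delta}{2}\Delta u$. For $H(p)=\frac12\|p\|^2$, the Cole-Hopf transformation gives
\begin{equation}
u^\delta(x,t)=-\delta\ln\ \bbE_{\xi\sim\sN(0,I)}\left[\exp\left(-f\big(x+\sqrt{\delta t}\,\xi\big)/\delta\right)\right].
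\label{eq: cole-hopf}
\end{equation}
HJ-Prox is obtained by differentiating [\ref{eq: cole-hopf}] and sampling.

\section*{Finite Formulas}

Both [\ref{eq: hopf-lax}] and [\ref{eq: cole-hopf}] read $f$ at a variable point and then eliminate the variable. We allow this to be repeated.

\begin{definition}[Finite Formula]\label{def: formula}
A finite formula is a map on $\sF_K$ of the form
\begin{equation}
f\ \mapsto\ \mathop{\mathsf{Q}_1}_{\theta_1}\varphi_1\Big(\theta_1;\ \mathop{\mathsf{Q}_2}_{\theta_2}\varphi_2\Big(\theta_1,\theta_2;\ \cdots\ \mathop{\mathsf{Q}_d}_{\theta_d}\varphi_d\big(\theta_1,\ldots,\theta_d;\ f(y(\theta_1,\ldots,\theta_d))\big)\cdots\Big)\Big).
\label{eq: formula}
\end{equation}
Each $\mathsf{Q}_j$ is a minimum or maximum over a compact subset of a Euclidean space, or an expectation over a probability space. Each $\varphi_j$ is bounded and nondecreasing in its last argument. The maps $y$ and $\varphi_j$ are measurable, and are uniformly Lipschitz in all arguments other than the integration variables.
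\end{definition}

Since $f$ is bounded, only bounded ranges of the last arguments matter. Thus [\ref{eq: hopf-lax}] is a finite formula. So is [\ref{eq: cole-hopf}], through the increasing maps $s\mapsto -e^{-s/\delta}$ and $s\mapsto-\delta\ln(-s)$. So are max-min expressions of Hopf type over compact sets, and any fixed number of alternating softmin and softmax steps. Monotonicity is a natural requirement because $S_t$ preserves order.

\section*{Sampling Schemes}

In computations, a formula is evaluated with finitely many samples, and parameters such as $\delta$ are tuned to the desired accuracy. The next definition covers this use.

\begin{definition}[Scheme]\label{def: scheme}
A deterministic scheme is a finite directed acyclic graph with one output node. Each source holds $f(y)$ for a fixed $y\in\bbR^n$. Every other node is a gate, which maps the values $v_i$ of its predecessors to one of
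\begin{equation}
\min_i \varphi_i(v_i),\qquad \max_i\varphi_i(v_i),\qquad \varphi\Big(\sum_i\varphi_i(v_i)\Big),
\label{eq: gates}
\end{equation}
with $\varphi$ and $\varphi_i$ nondecreasing. The depth is the largest number of gates on a path. The cost is the least $\Lambda$ such that there are at most $\Lambda$ nodes and each gate is $\Lambda$-Lipschitz in the maximum norm.

A scheme is a random choice of deterministic scheme, made independently of $f$. Its depth and cost are the suprema over all realizations. It is $\varepsilon$-accurate on $\sF_K$ if, for each $f\in\sF_K$, its output is within $\varepsilon$ of $S_1f(0)$ with probability at least $2/3$.
\end{definition}

The Lipschitz bound applies to each gate as a whole. For example, the sampled version of [\ref{eq: cole-hopf}] is a single $1$-Lipschitz gate, however small $\delta$ is.

\section*{Wells and Peaks}

We describe informally why bounded depth fails, taking $n=1$ and $H(p)=p^3$. Near the slope $-1$ the Hamiltonian is concave. There, a gentle peak on a linear background keeps its height while traveling along a characteristic. A row of well separated sites contains a high peak if at least one site does, which is an OR. Near the slope $1/2$ the Hamiltonian is convex, and wells keep their depth. A row of sites is free of deep wells only if every site is, which is an AND.

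These two regimes can be coupled. The tangent to $H$ at $1/2$ meets the graph of $H$ again at $-1$. Hence a kink between these two slopes travels at exactly the speed of a well, and can stay beside the well without disturbing it. A peak has a different speed and eventually reaches the kink. A low peak leaves the bottom of the well intact. A high peak erases the bottom, and the maximum principle makes this loss permanent. The result of the OR is now stored in a well, ready for an AND. Repeating with slopes $-1/4,\ 1/8,\ldots$ gives as many alternations as we like. We show below that such a sequence of tangents exists whenever the second derivative of $H$ changes sign along a line.

\section*{Complexity Analysis}

Our main result classifies the Hamiltonians that have finite formulas.

\def\mainresult{Let $n\geq1$ and $H\in C^2(\bbR^n)$. The map $f\mapsto S_1f(0)$ is a finite formula on $\sF_K$ for every $K>0$ if and only if $H$ is convex or concave.}

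\begin{theorem}[Classification]\label{thm: main}
\mainresult
\end{theorem}

\noindent This follows from a statement about approximation, in which the dimension is held fixed.

\def\costresult{Let $n\geq1$ and $H\in C^2(\bbR^n)$.
\begin{itemize}
\item[(a)] If $H$ is convex or concave, then each $\sF_K$ has $\varepsilon$-accurate schemes of depth $1$ and cost $O(\varepsilon^{-n})$.
\item[(b)] For every $H$, each $\sF_K$ has $\varepsilon$-accurate schemes of depth $2$ and cost $\exp(O(\varepsilon^{-n}))$.
\item[(c)] If $H$ is neither convex nor concave, then there is $K>0$ with the following property. For each $d\geq 1$ there is $c>0$, depending only on $d$, such that for all sufficiently small $\varepsilon$, every scheme of depth at most $d$ that is $\varepsilon$-accurate on $\sF_K$ has cost at least $\exp(\varepsilon^{-c})$.
\end{itemize}}

\begin{theorem}[Cost Dichotomy]\label{thm: cost}
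\costresult
\end{theorem}

\begin{corollary}[Small Viscosity]\label{cor: viscous}
Let $H$ and $K$ be as in Theorem \ref{thm: cost}(c). For each $d$ there is $c>0$ such that, for all sufficiently small $\delta$, every scheme of depth at most $d$ that estimates $u^\delta(0,1)$ to within $\sqrt\delta$, with probability at least $2/3$ for each $f\in\sF_K$, has cost at least $\exp(\delta^{-c})$.
\end{corollary}

\begin{remark}[Examples]
The lower bounds apply to $H(p,q)=\frac12\|p\|^2-\frac12\|q\|^2$, the minimax version of the equation behind HJ-Prox. They also apply when $n=1$, where $u_x$ is the entropy solution of the conservation law with flux $H$. Thus the variational formula of Lax has no analogue of the form \textup{[\ref{eq: formula}]} for any $C^2$ flux whose second derivative changes sign.
\end{remark}

\begin{remark}[Regularity]
Lipschitz continuity in Definition \ref{def: formula} cannot be weakened to continuity. The min-max identity \textup{[\ref{eq: universal}]} below holds for every $H$. Its outer variable ranges over a compact metric space of functions, which is a continuous image of the Cantor set.
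\end{remark}

\begin{remark}[Monotonicity]\label{rem: nonmonotone}
Monotonicity can be dropped in the absence of expectations. Theorem \ref{thm: cost}(c) remains true for deterministic schemes in which the third type of gate in \textup{[\ref{eq: gates}]} is replaced by arbitrary $\Lambda$-Lipschitz functions of two variables (\eg subtraction).
\end{remark}

\section*{Related Works}

HJ-Prox \cite{ohw} has been extended to general infimal convolutions \cite{laplace} and to operator splitting \cite{di}. For nonconvex Hamiltonians, finite-dimensional formulas and estimates are known under extra structure, such as convex data \cite{hopf,bardievans}, Riemann data \cite{bardiosher}, and convex-concave splittings \cite{bardifaggian}. State-dependent versions are studied in \cite{chow}. Representations for general data use differential games \cite{evanssouganidis}, generalized envelopes \cite{evans}, or limits of iterated minimax operators \cite{wei}. These involve infinite-dimensional objects or unboundedly many steps.

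The closest result we know is due to Roos \cite{roos}. She proved that, among Hamiltonians depending only on the gradient, viscosity and variational solutions always agree only in the convex and concave cases. That theorem excludes solutions selected from the wavefront of classical characteristics. Ours excludes every formula [\ref{eq: formula}], whether or not it follows characteristics, and bounds the cost of approximation. We take from her work the reduction to a one-dimensional case and a saddle case (Lemma \ref{lemma: cases}). Iterated tangents are familiar from nonconvex conservation laws \cite{dafermos}. To our knowledge, their use to evaluate Boolean trees is new.

Translating nested quantifiers into shallow circuits goes back to Furst, Saxe, and Sipser \cite{fss}. The circuit lower bounds we use are due to H{\aa}stad and Goldmann \cite{hg}, building on Yao \cite{yao}, and to H{\aa}stad \cite{hastad}. Randomness is removed by Adleman's argument \cite{adleman}. Parts (a) and (b) of Theorem \ref{thm: cost} are included for comparison. They discretize the Hopf-Lax formula and a standard representation of order-preserving maps \cite{kolokoltsov}.

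\section*{Conclusion}

Among $C^2$ Hamiltonians, the classical Hopf-Lax formula already covers every case with a finite formula for general bounded Lipschitz data. In all other cases, monotone schemes of polynomial cost must use more and more layers as the error tends to zero, as time stepping does. Extensions of HJ-Prox to such equations must therefore iterate, restrict the data, or leave the monotone setting. Our results concern the value $u$, and do not cover formulas that combine expectations with nonmonotone operations. The exponent $c$ we obtain decays at least exponentially in the depth, and we do not claim it is sharp.

\begin{thebibliography}{99}\small
\bibitem{lax} P.~D. Lax, Hyperbolic systems of conservation laws II. \textit{Comm. Pure Appl. Math.} 10 (1957).
\bibitem{hopf} E. Hopf, Generalized solutions of non-linear equations of first order. \textit{J. Math. Mech.} 14 (1965).
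\bibitem{bardievans} M. Bardi, L.~C. Evans, On Hopf's formulas for solutions of Hamilton-Jacobi equations. \textit{Nonlinear Anal.} 8 (1984).
\bibitem{darbonosher} J. Darbon, S. Osher, Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere. \textit{Res. Math. Sci.} 3 (2016).
\bibitem{ohw} S. Osher, H. Heaton, S. Wu Fung, A Hamilton-Jacobi-based proximal operator. \textit{Proc. Natl. Acad. Sci.} 120 (2023). arXiv:2211.12997.
\bibitem{laplace} R.~J. Tibshirani, S. Wu Fung, H. Heaton, S. Osher, Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. \textit{J. Mach. Learn. Res.} 26 (2025).
\bibitem{di} N. Di, E.~C. Chi, S. Wu Fung, Operator splitting with Hamilton-Jacobi-based proximals. arXiv:2601.22370 (2026).
\bibitem{bardiosher} M. Bardi, S. Osher, The nonconvex multidimensional Riemann problem for Hamilton-Jacobi equations. \textit{SIAM J. Math. Anal.} 22 (1991).
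\bibitem{bardifaggian} M. Bardi, S. Faggian, Hopf-type estimates and formulas for nonconvex nonconcave Hamilton-Jacobi equations. \textit{SIAM J. Math. Anal.} 29 (1998).
\bibitem{chow} Y.~T. Chow, J. Darbon, S. Osher, W. Yin, Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations. arXiv:1704.02524 (2017).
\bibitem{evanssouganidis} L.~C. Evans, P.~E. Souganidis, Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. \textit{Indiana Univ. Math. J.} 33 (1984).
\bibitem{evans} L.~C. Evans, Envelopes and nonconvex Hamilton-Jacobi equations. \textit{Calc. Var. Partial Differential Equations} 50 (2014).
\bibitem{wei} Q. Wei, Viscosity solution of the Hamilton-Jacobi equation by a limiting minimax method. \textit{Nonlinearity} 27 (2014).
\bibitem{roos} V. Roos, Non-existence of global characteristics for viscosity solutions. arXiv:1807.01038 (2018).
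\bibitem{dafermos} C.~M. Dafermos, Regularity and large time behaviour of solutions of a conservation law without convexity. \textit{Proc. Roy. Soc. Edinburgh A} 99 (1985).
\bibitem{fss} M. Furst, J.~B. Saxe, M. Sipser, Parity, circuits, and the polynomial-time hierarchy. \textit{Math. Systems Theory} 17 (1984).
\bibitem{hg} J. H{\aa}stad, M. Goldmann, On the power of small-depth threshold circuits. \textit{Comput. Complexity} 1 (1991).
\bibitem{yao} A.~C. Yao, Circuits and local computation. \textit{Proc. 21st STOC} (1989).
\bibitem{hastad} J. H{\aa}stad, Almost optimal lower bounds for small depth circuits. \textit{Proc. 18th STOC} (1986).
\bibitem{adleman} L. Adleman, Two theorems on random polynomial time. \textit{Proc. 19th FOCS} (1978).
\bibitem{kolokoltsov} V.~N. Kolokoltsov, On linear, additive, and homogeneous operators in idempotent analysis. \textit{Adv. Soviet Math.} 13 (1992).
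\bibitem{cl83} M.~G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton-Jacobi equations. \textit{Trans. Amer. Math. Soc.} 277 (1983).
\bibitem{kt} A.~N. Kolmogorov, V.~M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \textit{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{cl84} M.~G. Crandall, P.-L. Lions, Two approximations of solutions of Hamilton-Jacobi equations. \textit{Math. Comp.} 43 (1984).
\end{thebibliography}

\newpage
\appendix
\section*{Proofs}

We use the following standard properties of viscosity solutions (\eg see \cite{cl83}). Here $f$ and $g$ are $L$-Lipschitz, $V>0$ bounds $\|\nabla H\|$ on $\sB(0,L)$, and all balls $\sB$ are closed.
\begin{itemize}
\item[(V1)] The function $S_tf$ is $L$-Lipschitz and depends only on the values of $H$ on $\sB(0,L)$. The maps $S_t$ form a semigroup, and commute with translations and with adding constants.
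\item[(V2)] If $f\leq g$ on $\sB(x,Vt)$, then $S_tf(x)\leq S_tg(x)$.
\item[(V3)] The functions $p\cdot x-tH(p)$ are solutions. If $n=1$ and the slopes of $g$ lie in an interval on which $H\geq0$, then $g$ is a stationary supersolution, and so $S_tg\leq g$.
\item[(V4)] If $u$ is a solution, then so is $u(\rho x,\rho t)/\rho$ for $\rho>0$. We call this \textit{shrinking by $\rho$}. Also, $-u$ is a solution for the Hamiltonian $-H(-\,\cdot\,)$. Finally, let $A$ be an injective matrix with $H(\bar p+Ar)=h(r)+\nu\cdot r+\nu_0$. If $v$ is a solution for $h$, then $\bar p\cdot x+v(A^\top x-\nu t,t)-\nu_0t$ is a solution for $H$.
\end{itemize}

Set $\Phi_{0,N}(z)\triangleq z$ for a single bit $z$. For $k\geq1$, let $\Phi_{k,N}$ be the AND (if $k$ is odd) or the OR (if $k$ is even) of $N$ copies of $\Phi_{k-1,N}$ on disjoint sets of bits. It has $N^k$ input bits. The dual of a Boolean function $\Phi$ is $\Phi^*(z)\triangleq1-\Phi(\mathbf 1-z)$. Duality exchanges AND and OR.

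We call a family of functions $(f_z)$, indexed by bit strings $z$, \textit{local} if, for each $x$, the map $z\mapsto f_z(x)$ is nondecreasing and depends on at most one bit. Our first goal is a local family for which the sign of $S_1f_z(0)$ gives $\Phi_{k,N}(z)$ (Lemma \ref{lemma: encoding}).

\begin{lemma}\label{lemma: cases}
If $H\in C^2(\bbR^n)$ is neither convex nor concave, then at least one of the following holds.
\begin{itemize}
\item[(i)] The restriction of $H$ to some line is neither convex nor concave.
\item[(ii)] There are $\bar p\in\bbR^n$ and an injective $A\in\bbR^{n\times2}$ such that $H(\bar p+Ar)-r_1r_2$ is affine for $r$ near $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose (i) fails. We find a point with indefinite Hessian (Step 1), two families of lines on which $H$ is affine (Step 2), and show the lines in each family are parallel (Step 3).

\paragraph{Step 1}
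Suppose $\nabla^2H$ is semidefinite everywhere. Then it is nonzero and positive semidefinite near some $p$, and nonzero and negative semidefinite near some $q$. Move $q$ slightly so that $q-p\notin\ker\nabla^2H(p)$. This condition is open in $(p,q)$, so we may then move $p$ slightly to also get $q-p\notin\ker\nabla^2H(q)$. The second derivative of $H$ along the line through $p$ and $q$ now takes both signs, a contradiction.

\paragraph{Step 2}
By Step 1, we may restrict $H$ to a plane containing an open disc $U$ on which the restricted Hessian has negative determinant. Each point of $U$ has two null directions, which vary continuously. Shrink $U$ so that no direction of the first family is parallel to one of the second. A null direction at $p\in U$ is a limit of directions in which the second derivative at $p$ is positive. Since (i) fails, $H$ is convex on the entire lines through $p$ in those directions, and hence on the null line. Likewise, $H$ is concave on the null line. Thus $H$ is affine on each entire null line through a point of $U$.

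\paragraph{Step 3}
Suppose two distinct lines $\ell_1,\ell_2$ of the first family meet at a point $o$. Some affine function $\psi$ agrees with $H$ on $\ell_1\cup\ell_2$. Pick $p\in\ell_1\cap U$ with $p\neq o$. For all $p'$ near $p$, the line of the second family through $p'$ misses $o$. It therefore meets $\ell_1\cup\ell_2$ in two distinct points, and so $H(p')=\psi(p')$. This contradicts the nondegeneracy of the Hessian. Hence the lines of the first family are parallel, and likewise those of the second. In coordinates along these two directions, $H$ is locally affine in each variable separately. So it is an affine function plus a nonzero multiple of $r_1r_2$. Rescaling $r_1$ gives (ii).
\end{proof}

The next three lemmas treat case (i). In them the Hamiltonian is $h\in C^2(\bbR)$, with tangent lines $\ell_p(r)\triangleq h(p)+h'(p)(r-p)$.

\begin{lemma}\label{lemma: chain}
If $h$ is neither convex nor concave, then there are points $p_0,p_1,\ldots$ and compact intervals $J_1\supset J_2\supset\cdots$ such that, for all $j\geq1$, $p_{j-1}\in J_j$, $p_j$ is interior to $J_j$, and
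\begin{equation}
(-1)^{j+1}(h-\ell_{p_j})\geq0\ \mbox{ on } J_j,\qquad h(p_{j-1})=\ell_{p_j}(p_{j-1}),\qquad h'(p_{j-1})\neq h'(p_j).
\label{eq: chain}
\end{equation}
\end{lemma}

\begin{proof}
We find one tangent that meets the graph again (Step 1), and then construct each tangent from the previous one (Step 2).

\paragraph{Step 1}
Pick $a<b$ with $h''(a)h''(b)<0$. For small $\eta>0$, the quantity $h(r)-\ell_p(r)$ has opposite signs at $(r,p)=(a-\eta,a)$ and $(r,p)=(b,b+\eta)$. Join these pairs by first increasing $p$ and then increasing $r$. The quantity vanishes at some pair $(r,p)=(p_{-1},p_0)$ on this path. The interval $[p_{-1},p_0]$ has positive length and contains $a$ or $b$, so $h$ is not affine on it. Choose a sign $s_0$ such that $s_0(h-\ell_{p_0})$ is positive somewhere on this interval.

\paragraph{Step 2}
Let $J_{j+1}$ be the closed interval with endpoints $p_{j-1}$ and $p_j$. Suppose $e_j\triangleq s_j(h-\ell_{p_j})$ vanishes at $p_{j-1}$ and is positive somewhere on $J_{j+1}$. The ratio $e_j(r)/|r-p_j|$ extends continuously to $J_{j+1}$ and vanishes at both endpoints. So it attains a maximum $\mu>0$ at an interior point $p_{j+1}$. The function $\ell(r)\triangleq\ell_{p_j}(r)+s_j\mu|r-p_j|$ is affine on $J_{j+1}$. It satisfies $s_j(h-\ell)\leq0$ there, with equality at $p_j$ and $p_{j+1}$. As $p_{j+1}$ is interior, $\ell=\ell_{p_{j+1}}$ on $J_{j+1}$, and so $|h'(p_{j+1})-h'(p_j)|=\mu$.

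Set $s_{j+1}\triangleq-s_j$. Then $e_{j+1}$ is nonnegative on $J_{j+1}$, and vanishes at $p_j$ with nonzero derivative. Hence it is positive somewhere between $p_j$ and $p_{j+1}$, and the induction continues. Shifting all indices by one if $s_1=-1$ gives [\ref{eq: chain}].
\end{proof}

Fix a compact interval $I$ of positive length, which will later be $J_1$.

\begin{definition}[Wells and Peaks]
Let $p\in I$, let $(f_z)$ be a local family of Lipschitz functions with slopes in $I$, and set $w_z(x,t)\triangleq S_tf_z(x)-px+th(p)$. The family is a well at $p$ for $\Phi$, with gap $\gamma>0$, if there is $b\in[\gamma,1]$ such that
\begin{itemize}
\item[(W1)] $w_z(x,0)\leq b$ for all $x$, with equality for $|x|\geq1$;
\item[(W2)] if $\Phi(z)=1$, then $w_z(x,1)\geq\gamma$ for all $x$;
\item[(W3)] if $\Phi(z)=0$, then there is $x_z\in[-1,1]$ with $w_z(x_z+th'(p),t)\leq-\gamma$ for all $t\geq1$.
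\end{itemize}
It is a peak at $p$ for $\Phi$, with gap $\gamma$, if there is $b\in[\gamma,1]$ such that
\begin{itemize}
\item[(P1)] $w_z(x,0)\geq -b$ for all $x$, with equality for $|x|\geq1$;
\item[(P2)] if $\Phi(z)=0$, then $w_z(x,1)\leq-\gamma$ for all $x$;
\item[(P3)] if $\Phi(z)=1$, then there is $x_z\in[-1,1]$ with $w_z(x_z+th'(p),t)\geq\gamma$ for all $t\geq1$.
\end{itemize}
A well or peak is centered if one can always take $x_z=0$.
\end{definition}

We use two symmetries from (V4). First, $(f_z)$ is a peak at $p$ for $\Phi$ exactly when $(-f_{\mathbf 1-z})$ is a well at $-p$ for $\Phi^*$, with Hamiltonian $-h(-\,\cdot\,)$ and slopes in $-I$. So we need only prove the first statement in each of the next two lemmas. Second, we may \textit{normalize} at $p$ by subtracting $px-th(p)$ from all solutions and passing to the frame moving with speed $h'(p)$. This preserves wells and peaks, shifts all slopes by $-p$, and reduces matters to $p=0$ and $h(0)=h'(0)=0$. After normalizing, constants are solutions. We then let $L$ be the length of $I$, and take $V$ as in (V2).

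\begin{lemma}\label{lemma: and}
A well at $p$ for $\Phi$ with gap $\gamma$ yields a well at $p$, with gap at least $c\gamma/N$, for the AND of $N$ copies of $\Phi$ on disjoint bits. The same holds for peaks and OR. Here $c>0$ depends only on $h$, $I$, and $p$.
\end{lemma}

\begin{proof}
Normalize at $p$ and set $D\triangleq3+2V$. For $z=(z^1,\ldots,z^N)$, define
\begin{equation}
F_z(x)\triangleq\min_{1\leq i\leq N}f_{z^i}(x-iD).
\end{equation}
The $i$-th term is at most $b$, and equals $b$ outside $[iD-1,iD+1]$. Any interval of length $2V$ meets at most one of these $N$ intervals. So $F_z$ agrees on it with a single term, whose index does not depend on $z$. In particular, $(F_z)$ is local. If $\Phi(z^i)=1$ for all $i$, then (V2) and (W2) give $S_1F_z\geq\gamma$, and this bound persists at later times. If $\Phi(z^i)=0$ for some $i$, then comparison with the $i$-th term gives $S_tF_z(x_{z^i}+iD)\leq-\gamma$ for all $t\geq1$. Shrinking by $ND+1$ yields the desired well.
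\end{proof}

The following lemma is the erasure step described in the main text.

\begin{lemma}\label{lemma: erase}
Let $J\subset I$ be an interval, let $q\in J$, and let $p$ be interior to $J$. Suppose $h(q)=\ell_p(q)$ and $h'(q)\neq h'(p)$. If $h\geq\ell_p$ on $J$, then a peak at $q$ for $\Phi$ with gap $\gamma$ yields a centered well at $p$ for $\Phi$ with gap $c\gamma^2$. If $h\leq\ell_p$ on $J$, the same holds with wells and peaks exchanged. Here $c>0$ depends only on $h$, $I$, $J$, $p$, and $q$.
\end{lemma}

\begin{proof}
We place the peak to one side of a V-shaped function (Step 1). The bottom of the V survives if $\Phi(z)=0$ (Step 2), and is raised if $\Phi(z)=1$ (Step 3). Truncating gives a well (Step 4).

\paragraph{Step 1}
Normalize at $p$. Reflecting $x$ if necessary, assume $q>0$. Choose $a\in(0,q/2]$ with $[-a,q]\subset J$, and $C_0>0$ with $h(r)\leq C_0r^2$ for $|r|\leq a$. We have $h\geq0$ on $[-a,q]$, $h(q)=0$, and $h'(q)\neq0$. Hence $\beta\triangleq-h'(q)>0$. Let $(f_z)$ be the given peak, set $D\triangleq1+2V+2/q+\beta$, and define
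\begin{equation}
g_z(x)\triangleq f_z(x-D)+qD,\qquad F_z(x)\triangleq\max\big(a|x|,\ g_z(x)\big).
\end{equation}
Then $S_tg_z(x)=qx+w_z(x-D,t)$. By (P1), $g_z(x)\geq qx-b$, with equality for $|x-D|\geq1$.

\paragraph{Step 2}
Suppose $\Phi(z)=0$. Set $G(x)\triangleq\max(-ax,qx)$, and note $S_tG\leq G$ by (V3). We claim $S_1F_z\leq G$.

If $|x-D|\geq1+V$, then on $[x-V,x+V]$ we have $F_z(y)=\max(a|y|,qy-b)\leq G(y)$. So the claim at $x$ follows from (V2). Otherwise, each $y\in[x-V,x+V]$ satisfies $y\geq2/q$, and so
\begin{equation}
g_z(y)\geq qy-1\geq qy/2\geq a|y|.
\end{equation}
Thus $F_z=g_z$ on this interval, and (V2) and (P2) give $S_1F_z(x)=S_1g_z(x)\leq qx\leq G(x)$. This proves the claim. Consequently,
\begin{equation}
S_tF_z(0)\leq S_{t-1}G(0)\leq0,\quad\mbox{for all } t\geq1.
\label{eq: survive}
\end{equation}

\paragraph{Step 3}
Suppose $\Phi(z)=1$. The line $D+x_z-\beta t$ reaches the origin at time $\tau\triangleq(D+x_z)/\beta$, and $1\leq\tau\leq T\triangleq(D+1)/\beta$. By (P3), $S_\tau F_z(0)\geq S_\tau g_z(0)\geq\gamma$. Since $S_\tau F_z$ is $L$-Lipschitz,
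\begin{equation}
S_\tau F_z(x)\geq\frac{\gamma}{2},\quad\mbox{for } |x|\leq\frac{\gamma}{2L}.
\label{eq: near}
\end{equation}
Next set $\kappa\triangleq\min\big(a,\,1/(4LTC_0)\big)$ and $r\triangleq\kappa\gamma\leq a$. As $F_z(x)\geq\pm rx$, comparison with affine solutions gives
\begin{equation}
S_\tau F_z(x)\geq r|x|-TC_0r^2\geq\frac{\kappa\gamma^2}{2L}-\frac{\kappa\gamma^2}{4L}=\frac{\kappa\gamma^2}{4L},\quad\mbox{for } |x|\geq\frac{\gamma}{2L}.
\label{eq: far}
\end{equation}
Let $\gamma'\triangleq\kappa\gamma^2/(8L)$. Since $\kappa\leq L$ and $\gamma\leq1$, we have $2\gamma'\leq\gamma/2$. So [\ref{eq: near}] and [\ref{eq: far}] give $S_\tau F_z\geq2\gamma'$ on $\bbR$. Because constants are solutions,
\begin{equation}
S_TF_z\geq2\gamma'\quad\mbox{on }\bbR.
\label{eq: raised}
\end{equation}

\paragraph{Step 4}
Set $B\triangleq1+2LVT$ and $\widetilde F_z\triangleq\min(B,F_z)$. This family is local, has slopes in $I$, and equals $B$ for $|x|\geq B/a$. By comparison, it inherits [\ref{eq: survive}] when $\Phi(z)=0$. It also inherits [\ref{eq: raised}] when $\Phi(z)=1$. Indeed, on each interval $[x-VT,x+VT]$, either $\widetilde F_z=F_z$ throughout, or $\widetilde F_z$ takes the value $B$ and so is at least $B-2LVT=1\geq2\gamma'$ throughout. In both cases (V2) gives $S_T\widetilde F_z(x)\geq2\gamma'$, and this bound persists after time $T$.

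Now subtract $\gamma'$ and shrink by $\rho\triangleq\max(T,B,B/a)$. The result is a centered well with gap $\gamma'/\rho$. Neither $\kappa$ nor $\rho$ depends on $\gamma$ or $\Phi$.
\end{proof}

We turn to case (ii) of Lemma \ref{lemma: cases}, writing points of the plane as $(x,y)$.

\begin{lemma}\label{lemma: saddle}
Consider $u_t+u_xu_y=0$. For each $k$ there is $c_k>0$ such that, for all $N\geq 1$, some local family of $(k+3)$-Lipschitz functions satisfies $|f_z(0,0)|\leq1$ and
\begin{equation}
\big(2\Phi_{k,N}(z)-1\big)\,S_1f_z(0,0)\geq c_kN^{-k},\quad\mbox{for all } z.
\end{equation}
\end{lemma}

\begin{proof}
We formulate a self-dual induction hypothesis (Step 1), build an OR (Step 2), and restore the hypothesis (Step 3).

\paragraph{Step 1}
Call a local family a \textit{saddle} for $\Phi$, with gap $\gamma\in(0,1]$, if
\begin{itemize}
\item[(S1)] $f_z(0,y)\leq1-|y|$, $f_z(x,0)\geq|x|-1$, and $f_z$ is independent of $z$ outside $[-1,1]^2$;
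\item[(S2)] if $\Phi(z)=1$, then $S_1f_z(x,0)\geq\gamma$ for all $x$;
\item[(S3)] if $\Phi(z)=0$, then $S_1f_z(0,y)\leq-\gamma$ for all $y$.
\end{itemize}
Lipschitz functions of $x$ alone, or of $y$ alone, are stationary solutions. An $L$-Lipschitz function that is at least $m$ on the line $y=0$ lies above $m-L|y|$. Hence constant lower bounds on $y=0$ persist in time. Likewise, constant upper bounds on $x=0$ persist.

The $3$-Lipschitz family $|x|-|y|+(2z-1)\max(0,1-|x|-|y|)$ is therefore a saddle for one bit, with gap $1$. By (V4), if $u$ is a solution, then so is $-u(y,-x,t)$. Thus, if $(f_z)$ is a saddle for $\Phi$, then $-f_{\mathbf 1-z}(y,-x)$ is a saddle for $\Phi^*$ with the same gap. So it suffices to build an OR.

\paragraph{Step 2}
Let $(f_z)$ be an $(L-1)$-Lipschitz saddle for $\Phi$ with gap $\gamma$, where $L\geq4$. Set $D\triangleq4+6L^2$. For $z=(z^1,\ldots,z^N)$, define $F_z\triangleq\max(g_0,\ldots,g_N)$, where
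\begin{equation}
g_0(x,y)\triangleq-x-\gamma-\dist(y,[0,ND]),\qquad g_i(x,y)\triangleq x+f_{z^i}(x,y+iD)\quad\mbox{for } i\geq 1.
\end{equation}
The squares on which the $g_i$ depend on $z$ are disjoint, so $(F_z)$ is local. All these functions are $L$-Lipschitz, and we may take $V=L$. By (V4),
\begin{equation}
S_tg_0(x,y)=-x-\gamma-\dist(y+t,[0,ND]),\qquad S_tg_i(x,y)=x+S_tf_{z^i}(x,y+iD-t).
\label{eq: boosts}
\end{equation}
If $\Phi(z^i)=1$ for some $i$, then at time $t=iD$ we obtain
\begin{equation}
S_tF_z(x,0)\geq\max(-x-\gamma,\ x+\gamma)\geq0,\quad\mbox{for all } x.
\label{eq: or-true}
\end{equation}

Suppose instead $\Phi(z^i)=0$ for all $i$. Set $Y_0\triangleq[0,ND]$ and $Y_i\triangleq\{-iD\}$ for $i\geq1$. These sets are at distance at least $D$ from one another, and $g_i(0,y)\leq1-\dist(y,Y_i)$. Fix $y$, and let $Y_i$ be a set nearest to it. On the disc of radius $L$ about $(0,y)$, every $g_j$ with $j\neq i$ is at most $1-D/2+L^2=-1-2L^2$.

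If $g_i\geq-1-2L^2$ on the whole disc, then $F_z=g_i$ there, and (V2), [\ref{eq: boosts}], and (S3) give $S_1F_z(0,y)\leq-\gamma$. If not, the Lipschitz bound gives $g_i\leq-1$ on the disc, and so $F_z\leq-1\leq-\gamma$ there. In both cases,
\begin{equation}
S_1F_z(0,y)\leq-\gamma,\quad\mbox{for all } y.
\label{eq: or-false}
\end{equation}

\paragraph{Step 3}
The bounds [\ref{eq: or-true}] and [\ref{eq: or-false}] persist until time $\rho\triangleq2+LND$. Moreover, $F_z(0,y)\leq1+ND-|y|$, and the terms $g_0$ and $g_1$ show $F_z(x,0)\geq|x|-1-LD$. Hence adding $\gamma/2$ and shrinking by $\rho$ gives an $L$-Lipschitz saddle for the OR, with gap $\gamma/(2\rho)$. Applying this construction or its dual $k$ times proves the lemma.
\end{proof}

\begin{lemma}\label{lemma: encoding}
If $H\in C^2(\bbR^n)$ is neither convex nor concave, then there is $K>0$ with the following property. For each $k\geq1$ there is $c_k\in(0,1]$ such that, for all $N\geq1$, some local family in $\sF_K$ satisfies
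\begin{equation}
\big(2\Phi_{k,N}(z)-1\big)\,S_1f_z(0)\geq c_kN^{-2^{k+1}},\quad\mbox{for all } z.
\label{eq: encoding}
\end{equation}
\end{lemma}

\begin{proof}
We treat the two cases of Lemma \ref{lemma: cases} (Steps 1 and 2), and then return to $\bbR^n$ (Step 3).

\paragraph{Step 1}
In case (i), let $h$ be the restriction of $H$ to the line. Take $p_j$ and $J_j$ from Lemma \ref{lemma: chain}, and set $I=J_1$. Normalize at $p_1$, and choose $a\in(0,2]$ with $[-a,a]\subset J_1$. By (V3), the pair $f_1\equiv a/2$ and $f_0(x)=\min(a/2,\,a|x|-a/2)$ is a well for one bit, with gap $a/2$.

For $j=1,\ldots,k$, apply Lemma \ref{lemma: and} at $p_j$, followed by Lemma \ref{lemma: erase} with $(q,p,J)=(p_j,p_{j+1},J_{j+1})$. The signs in [\ref{eq: chain}] give wells at odd indices and peaks at even indices. So round $j$ produces a centered well or peak for $\Phi_{j,N}$. Its gap $\gamma_j$ is at least $(\gamma_{j-1}/N)^2$ times a positive constant independent of $N$. By induction, $\gamma_k\geq c_kN^{2-2^{k+1}}$ for some $c_k>0$.

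The last family is centered, so $(2\Phi_{k,N}(z)-1)\,w_z(h'(p_{k+1}),1)\geq\gamma_k$. Translating and adding a constant gives [\ref{eq: encoding}] for $h$. All slopes and all $p_j$ lie in $I$. By (W1) or (P1), the values $|f_z(0)|$ are thus bounded in terms of $h$ and $I$ only.

\paragraph{Step 2}
In case (ii), take the family from Lemma \ref{lemma: saddle}. If $u$ solves $u_t+u_xu_y=0$, then so does $\mu^2u(x/\mu,y/\mu,t)$. This scaling multiplies the Lipschitz constant by $\mu$ and the gap by $\mu^2$. Choose $\mu\in(0,1]$, depending on $k$, so that all gradients lie in a fixed ball on which (ii) holds. By (V1), the scaled solutions are also solutions for the Hamiltonian $H(\bar p+Ar)$ minus the affine function in (ii). Note $N^{-k}\geq N^{-2^{k+1}}$.

\paragraph{Step 3}
In either case, lift the family to $\bbR^n$ by (V4), translating and adding a constant as needed. We obtain a local family that satisfies [\ref{eq: encoding}], is $L$-Lipschitz, and has $|f_z(0)|\leq L$, where $L$ depends only on $H$. Take $V$ as in (V2) and set $K\triangleq L(1+V)$. Truncating each $f_z$ at $\pm K$ preserves locality and does not change it on $\sB(0,V)$. So $S_1f_z(0)$ is unchanged.
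\end{proof}

A \textit{monotone threshold gate} outputs $1$ exactly when a given nonnegative linear combination of its input bits reaches a given threshold. AND, OR, and majority are examples. We use the following published results.

\medskip
\noindent\textbf{Depth Hierarchy Theorems.} \textit{For each $k\geq3$ there is $\alpha>0$ such that, for all large $N$, every circuit of depth at most $k-1$ computing $\Phi_{k,N}$ has at least $\exp(N^\alpha)$ gates, in each of these models:}
\begin{itemize}
\item[(T)] \textit{monotone threshold gates with arbitrary weights and fan-in} \cite{hg};
\item[(B)] \textit{AND and OR gates of arbitrary fan-in, with negations not counted in the depth} \cite{hastad}.
\end{itemize}
The cited papers state these bounds for alternating trees whose fan-ins vary by level and are polynomially related. Those trees, or their duals, arise from $\Phi_{k,N}$ by fixing bits, and both models are closed under duality and under fixing bits.

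\bigskip
\noindent We now restate and prove the theorems, beginning with the quantitative one.

\medskip
\noindent{\bf Theorem \ref{thm: cost}} (Cost Dichotomy). {\itshape\costresult}

\begin{proof}
We first prove the upper bounds (Step 1). For the lower bound, we round the gates of a scheme (Step 2), convert the result into a circuit (Step 3), and apply the depth hierarchy (Step 4).

\paragraph{Step 1}
Suppose $H$ is convex. By (V1), we may add $\max(0,\|p\|-K)^3$ to $H$, making it superlinear. With $H^*$ denoting the convex conjugate, the classical Hopf-Lax formula \cite{bardievans} reads $S_1f(0)=\min_v f(-v)+H^*(v)$. Since $f$ is $K$-Lipschitz, at a minimizer $v$ there is $p\in\partial H^*(v)$ with $\|p\|\leq K$. Then $v=\nabla H(p)$ and $H^*(v)=p\cdot v-H(p)$, which proves [\ref{eq: hopf-lax}]. The concave case follows from (V4). The objective in [\ref{eq: hopf-lax}] is Lipschitz in $p$, uniformly on $\sF_K$. Restricting $p$ to a net gives (a).

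For general $H$, take $V$ as in (V2) with $L=K$. Then
\begin{equation}
S_1f(0)=\min_{g\in\sF_K}\ \max_{y\in\sB(0,V)}\ f(y)-g(y)+S_1g(0).
\label{eq: universal}
\end{equation}
Indeed, each $g$ gives an upper bound by (V1) and (V2), and $g=f$ gives equality. Only the restrictions of $g$ to $\sB(0,V)$ matter, and these have an $\eta$-net of size $\exp(O(\eta^{-n}))$ in the uniform norm \cite{kt}. Restricting $g$ and $y$ to $\eta$-nets changes [\ref{eq: universal}] by $O(\eta)$. This gives (b).

\paragraph{Step 2}
Now suppose $H$ is neither convex nor concave. Take $K$ from Lemma \ref{lemma: encoding} and set $k\triangleq d+2$. For small $\varepsilon$, let $N$ be the largest integer such that
\begin{equation}
\gamma\triangleq c_kN^{-2^{k+1}}\geq2\varepsilon,
\label{eq: N}
\end{equation}
and let $(f_z)$ be the corresponding family. Consider an $\varepsilon$-accurate scheme of depth at most $d$ and finite cost $\Lambda\geq1$, and fix one realization.

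Round the output of every gate down to a multiple of $\eta\triangleq\gamma/(4d\Lambda^d)$. Each layer multiplies the existing error by at most $\Lambda$ and adds at most $\eta$. So every node changes by at most $d\Lambda^d\eta=\gamma/4$. As $z$ varies, the original value of each node stays in an interval of length $2K\Lambda^d$. Hence each node of the rounded scheme takes at most $Q\triangleq C\Lambda^{2d}/\gamma$ values, where $C$ depends only on $K$ and $d$.

\paragraph{Step 3}
To each node $v$ of the rounded scheme, and each value $a$ it takes, associate the bit $\mathbf 1[v\geq a]$. By locality, each bit of a source is a constant or a single coordinate of $z$. If $v$ takes the values $a_1<\cdots<a_s$ and $\psi$ is nondecreasing, then
\begin{equation}
\psi(v)=\psi(a_1)+\sum_{j=2}^s\big(\psi(a_j)-\psi(a_{j-1})\big)\mathbf 1[v\geq a_j],
\label{eq: unary}
\end{equation}
and the coefficients in the sum are nonnegative.

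Now let $v$ be a gate and $a$ one of its values. As $a$ is a multiple of $\eta$, we have $v\geq a$ exactly when the expression in [\ref{eq: gates}], evaluated on the rounded predecessors, is at least $a$. For a minimum, this is an AND of bits of the predecessors. For a maximum, it is an OR. For the third type, it says $\sum_i\varphi_i(v_i)$ reaches some threshold, because $\varphi$ is nondecreasing and the sum takes finitely many values. By [\ref{eq: unary}], this is a monotone threshold gate.

Thus a monotone threshold circuit of depth at most $d$, with at most $\Lambda Q$ gates, decides whether the rounded output is nonnegative. Since $\varepsilon+\gamma/4<\gamma$, [\ref{eq: encoding}] shows the circuit outputs $\Phi_{k,N}(z)$ whenever the realization has error at most $\varepsilon$ on $f_z$.

\paragraph{Step 4}
Take the majority of the circuits from $M\triangleq18N^k+1$ independent realizations. For each $z$, Hoeffding's inequality bounds the probability of an error by $e^{-M/18}<2^{-N^k}$. So some choice of realizations is correct for all $z$. The resulting circuit has depth at most $d+1=k-1$. By (T), for large $N$,
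\begin{equation}
1+C(18N^k+1)\,\Lambda^{2d+1}/\gamma\ \geq\ \exp(N^\alpha).
\end{equation}
Therefore $(2d+1)\ln\Lambda\geq N^\alpha-O(\ln N)$. By [\ref{eq: N}], $N$ is comparable to $\varepsilon^{-1/2^{k+1}}$. So (c) holds with $c=\alpha/2^{k+2}$.
\end{proof}

\noindent{\bf Theorem \ref{thm: main}} (Classification). {\itshape\mainresult}

\begin{proof}
If $H$ is convex or concave, then [\ref{eq: hopf-lax}] or its concave version is a finite formula, because $\nabla H$ is Lipschitz on balls. For the converse, suppose $f\mapsto S_1f(0)$ has the form [\ref{eq: formula}] on $\sF_K$. By Theorem \ref{thm: cost}(c), it suffices to build $\varepsilon$-accurate schemes of depth $d$ with cost polynomial in $1/\varepsilon$.

Fix a small $\eta>0$. Build a tree of depth $d$ whose nodes at level $j$ are labeled by values of $(\theta_1,\ldots,\theta_j)$. If $\mathsf Q_j$ is a minimum or maximum, the children of a node at level $j-1$ run through an $\eta$-net for $\theta_j$. If $\mathsf Q_j$ is an expectation, they are given by $M\triangleq\lceil\eta^{-3}\rceil$ fresh independent samples. Each leaf holds $f(y(\theta_1,\ldots,\theta_d))$. Each other node takes the minimum, maximum, or average of $\varphi_j$ applied to its children. This is a scheme whose gates have uniformly bounded Lipschitz constants, and it has polynomially many nodes in $1/\eta$.

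Fix $f\in\sF_K$. The \textit{exact value} of a node is the corresponding inner part of [\ref{eq: formula}]. Exact values are uniformly Lipschitz in the optimization variables, since minima, maxima, and expectations preserve Lipschitz bounds. Apply the gate at a node to the exact values of its children. At a minimum or maximum, the result is within $O(\eta)$ of the exact value of the node. At an expectation, condition on the label of the node. As $\varphi_j$ is bounded, Hoeffding's inequality shows the result is within $\eta$ of the exact value, except with probability $2e^{-c'/\eta}$ for some $c'>0$.

For small $\eta$, a union bound shows all these estimates hold together with probability at least $2/3$. On this event, induction from the leaves bounds the error at the root by $O(\eta)$. All constants are independent of $f$. Taking $\eta$ proportional to $\varepsilon$ gives the required schemes.
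\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: viscous}]
By \cite{cl84}, there is $C$ such that $|u^\delta(0,1)-S_1f(0)|\leq C\sqrt\delta$ for all $f\in\sF_K$. So the scheme is $(C+1)\sqrt\delta$-accurate on $\sF_K$. Theorem \ref{thm: cost}(c) gives the claim, with one third of its exponent.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem: nonmonotone}]
Repeat Steps 2 and 3 in the proof of Theorem \ref{thm: cost} with $k=2d+1$. The rounding argument does not use monotonicity. The statement that a node equals a given value is an AND of at most two of its bits or their negations. So each bit of a two-variable gate is an OR of at most $Q^2$ ANDs of possibly negated bits of its predecessors. Hence $\Phi_{k,N}$ has a circuit in model (B) of depth at most $2d$, with $O(\Lambda Q^3)$ gates. The bound (B) then gives the conclusion as in Step 4.
\end{proof}

\end{document}
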